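# Lottocracy: The Hardness of Beating Random Lite Benchmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lite benchmark is a small subset of evaluation metrics that stands in for a full suite. With $m$ alternatives, about $\ln(m)/(2\epsilon^2)$ random metrics satisfy $\epsilon$-positional proportionality, and some suites need that many. We ask whether an efficient algorithm can do better when the suite contains a tiny subset with no error at all. We show that it cannot. It is NP-hard to save any constant fraction of the random sample. Even if metrics may be reweighted, it is NP-hard to distinguish suites where $\epsilon^{-\delta}$ metrics are exact from suites where $\epsilon^{-2+\delta}$ metrics are not enough. For fixed $\epsilon$ we prove a dichotomy. If the Parameterized Inapproximability Hypothesis holds, random sampling has the best leading constant of any fixed-parameter algorithm. If the hypothesis fails, reweighting can make that constant arbitrarily small. Our reductions are randomized, and the lower bounds apply even when only Borda scores must be preserved.

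## 1 Introduction

Evaluation suites for language models contain more metrics than most users can afford to run, so their maintainers publish lite versions. Procaccia, Schiffer, Wang and Zhang (2025) gave a precise meaning to the claim that a lite version reflects the full suite. Their *positional proportionality* requires that the share of metrics placing any alternative in the top $r$ change by at most $\epsilon$, for every $r$. They showed that a random subset of size $O(\log(m)/\epsilon^2)$ has this property, and that no smaller order suffices in the worst case.

A maintainer, however, cares about one particular suite, and it may compress far better than the worst case. Procaccia et al. therefore use an integer program to find the smallest proportional subset. It improves on the lite benchmarks in use, but it comes with no polynomial bound on its running time.

This leaves two methods: a lottery that ignores the data, and a search that may take exponential time. It is natural to hope for something in between. For instance, one might expect an efficient algorithm to find a good subset at least when a very small *perfect* subset exists. We show that even this promise does not help.

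### 1.1 Our Contributions

We first identify the size that random sampling needs. For fixed $\epsilon$ it is $(1+o(1))\ln(m)/I(\epsilon)$, where $I(\epsilon)=2\epsilon^2+O(\epsilon^4)$ is an explicit function.

We next study small errors. For ordinary subsets, it is NP-hard to improve the leading constant of random sampling. Allowing weights makes hardness much more difficult to prove, because an exact weighted solution can always be found by linear programming. We show that the exponent in $\epsilon^{-2}$ is nevertheless NP-hard to improve, which rules out approximating the smallest size within a fixed power of $n$. The factor $\ln m$ is W[1]-hard to remove.

Finally, we study fixed errors. The Parameterized Inapproximability Hypothesis (PIH) is the parameterized analogue of the PCP theorem. We prove that, for each $\epsilon\in(0,1)$, random sampling is asymptotically optimal among fixed-parameter algorithms that may use weights *if and only if* PIH holds. Table 1 summarizes the lower bounds.

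| Hardness | Output | Error $\epsilon$ | Size of perfect subset | Size out of reach |
|---|---|---|---|---|
| NP (Thm. 4.1) | subset | $m^{-\gamma}$ | $\le\epsilon^{-\delta}$ | $(1-\delta)\ln(m)/(2\epsilon^2)$ |
| NP (Thm. 4.3) | weighted | $m^{-\gamma}$ | $\le\epsilon^{-\delta}$ | $\epsilon^{-2+\delta}$ |
| W[1] (Thm. 4.4) | weighted | $\le 1/(8k^2)$ | $k$ | $\ln(m)/(20k^4\epsilon^2)$ |
| PIH (Thm. 5.2) | weighted | any constant | $k$ | $(1-\delta)\ln(m)/I(\epsilon)$ |

*Table 1: Summary of lower bounds. Here $\delta>0$ is arbitrarily small and $\gamma>0$ depends on $\delta$.*

### 1.2 Related Work

Procaccia et al. (2025) prove that exact minimization is NP-hard for a generalization of positional proportionality, but they do not study its approximability. Halpern et al. (2026) compress profiles efficiently by creating new rankings. We keep the requirement that the metrics come from the suite.

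The sampling bound is an instance of the approximate Carathéodory theorem (Althöfer, 1994; Lipton and Young, 1994). Matching lower bounds, such as those of Mirrokni et al. (2017) for $\ell_p$ norms, concern inputs with no sparse solution. Three computational results are closer to ours. Charikar, Newman and Nikolov (2011) show that set systems of discrepancy zero are NP-hard to distinguish from those whose discrepancy has the worst possible order. Foster, Karloff and Thaler (2015) prove a $2^{\log^{1-\delta}n}$ gap for sparse regression, with coefficients of either sign, under a quasi-polynomial assumption. Bhaskara, Suresh and Zadimoghaddam (2015) give a $k/\epsilon^2$ barrier for nonnegative systems with $\ell_1$ error, under an average-case assumption. We know of no earlier hardness result for sparsity that reaches the sampling bound.

Our reductions use several known ideas. Blocks that hold hashes of a whole assignment follow the distributed PCP approach of Karthik, Laekhanukit and Manurangsi (2019). Propagating pairs of hashes through layers follows Marx (2013). Hashing a small solution is also central to the $\log n/\log\log n$ hardness of parameterized set cover (Guruswami and Ren, 2026; see also Lin and Zheng, 2026). Our random groups resemble the partition systems of Feige (1998). The algorithm in Section 5 combines the reweighting method of Clarkson (1995) with a sampling reduction like that of Karthik, Lee and Manurangsi (2024).

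PIH was formulated by Lokshtanov et al. (2020). Guruswami et al. (2024) derived it from the Exponential Time Hypothesis (ETH). A recent preprint (arXiv:2612.34699) announces a refutation of #ETH, so we stress that no result below uses ETH.

### 1.3 Model

There are metrics $N=[n]$ and alternatives $A=[m]$, with $n,m\ge2$. Metric $i$ places alternative $a$ in position $\sigma_i(a)$. Write $S_{ra}=\{i:\sigma_i(a)\le r\}$.

A *weighting* is a probability distribution $w$ on $N$, and its *size* is the size of its support. We identify a subset with the uniform weighting on it. A weighting satisfies *$\epsilon$-positional proportionality* if
$$\left|w(S_{ra})-|S_{ra}|/n\right|\le\epsilon\qquad\text{for all } r,a.$$
A subset is *perfect* if this holds with $\epsilon=0$. Our question is the following:

> *Given that a perfect subset of size $k$ exists, how small a proportional subset can be found efficiently?*

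The *Borda score* of $a$ under $w$, also known as its mean win rate, is
$$\sum_i w_i\,\frac{m-\sigma_i(a)}{m-1}=\frac1{m-1}\sum_{r<m}w(S_{ra}).$$
The *Borda error* of $w$ is the largest absolute difference between the scores of an alternative under $w$ and under $N$. Thus $\epsilon$-positional proportionality implies Borda error at most $\epsilon$.

All algorithms and reductions may be randomized, with bounded error. An *FPT algorithm* is given $k$ and runs in time $f(k)\cdot\mathrm{poly}(n,m)$ for a computable $f$. We write $\mathrm{TV}$ for total variation distance. All of our hard profiles have $n=m$.

## 2 Random Sampling

To compare algorithms with the lottery, we need its leading constant. Define
$$\mathrm{KL}(x\|p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p},\qquad I(\epsilon)=\inf_{0<p<1-\epsilon}\mathrm{KL}(p+\epsilon\|p).$$
This is the classical large deviation rate of the Kolmogorov–Smirnov statistic. Pinsker's inequality and the choice $p=1/2$ give $2\epsilon^2\le I(\epsilon)\le2\epsilon^2+O(\epsilon^4)$ as $\epsilon\to0$. The following bound is standard.

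**Proposition 2.1** (Proof in Appendix A). *If $1\le t\le n$ and $4mt\,e^{-tI(\epsilon)}\le1$, then a uniformly random subset of size $t$ satisfies $\epsilon$-positional proportionality with probability at least $1/2$.*

For fixed $\epsilon$, the lottery therefore needs at most $(1+o(1))\ln(m)/I(\epsilon)$ metrics. For example, at $\epsilon=0.1$ this is about $50\ln m$. For $\epsilon=m^{-\gamma}$ it needs at most $(1+2\gamma+o(1))\ln(m)/(2\epsilon^2)$.

## 3 Hiding a Perfect Subset

We want profiles in which metrics behave like independent noise unless they are chosen to cancel one another. The next definition records which cancellations are possible.

**Definition 3.1.** A *test system* with $b$ sides consists of a set $X$ of *cards* and a nonempty list of *tests*. Each test gives every card a *cell* and a *side* in $[b]$. A nonempty set of cards is *balanced* if, in each cell of each test, it has equally many cards on all sides.

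For nonnegative weights $w$ on $X$, let $w_\pi(c,d)$ be the weight in cell $c$ and side $d$ of test $\pi$, and let $w_\pi(c)=\sum_d w_\pi(c,d)$. The *imbalance* of $w$ is
$$\Delta(w)=\max_\pi\Delta_\pi(w),\qquad \Delta_\pi(w)=\sum_c\frac{b\max_d w_\pi(c,d)-w_\pi(c)}{b-1}.$$

With two sides, $\Delta_\pi(w)=\sum_c|w_\pi(c,1)-w_\pi(c,2)|$, which is the weight that fails to cancel.

Our metrics will be the cards together with a set $F$ of *fillers*, which never cancel. For a weighting $w$ of $N=X\cup F$, put $\bar\Delta(w)=\Delta(w|_X)+w(F)$.

**Lemma 3.2** (Proof in Appendix B). *Fix $b\ge2$, $p\in(0,1)$ with $pb$ an integer, $\theta_0\in(0,1-p)$ and $\kappa\in(0,1/10)$. Let $m$ be a large multiple of $b$. From a test system with $b$ sides, at most $m^\kappa$ cards and at most $m^\kappa$ tests, one can sample in polynomial time a profile with $n=m$ such that:*

*(a) Every balanced set is perfect.*

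*(b) Suppose $t\le m^\kappa$ and $\theta\in(0,\theta_0]$ satisfy $t\cdot\mathrm{KL}(p+\theta\|p)\le(1-4\kappa)\ln m$. With probability $1-o(1)$, every weighting $w$ of size at most $t$ has Borda error at least*
$$(1-2\kappa)\,\theta\,\bar\Delta(w)-1/m.$$

*Proof sketch.* Each of many alternatives is ranked near the top by a random group of metrics and near the bottom by the others. A group contains exactly $pb$ sides of every cell of some test. Biasing each cell by $\theta$ toward its heaviest side raises the group's expected weight by $\theta\bar\Delta(w)$. This bias is cheap enough that some group exhibits it. ∎

Taking $X=\emptyset$ already shows that $1/I(\epsilon)$ is the exact worst-case leading constant. Procaccia et al. had placed it between $1/(288\epsilon^2)$ and $1/\epsilon^2$ for $\epsilon\le1/24$.

Most of our test systems come from pairwise consistency checks.

**Definition 3.3.** A *comparison system* partitions its cards into an even number $k$ of *blocks*. A *comparison* consists of two distinct blocks and maps from both into a common set. A *solution* takes one card from each block so that the images agree in every comparison. The system is *$(L,\tau)$-sound* if, whenever each block carries a distribution and at most $L$ cards are used in total, some comparison has image distributions with $\mathrm{TV}>\tau$.

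We turn a comparison system into a test system with two sides. First add a comparison with constant maps for every two blocks. Then create one test per comparison. In this test the compared blocks form a pair, and the other blocks are paired arbitrarily. A card's side says which block of its pair contains it. Its cell is the name of the pair, together with its image if it lies in a compared block. Every solution is then balanced.

**Lemma 3.4** (Proof in Appendix B). *Apply Lemma 3.2 to this test system with $p=1/2$, $\theta_0=1/4$ and $\kappa=1/20$. Suppose the comparison system is $(L,\tau)$-sound with $0<\tau\le1$. Let $\beta=\tau/(2k)$ and $2/m\le\epsilon\le\beta/8$. With probability $1-o(1)$, every weighting of size at most*
$$\min\left\{L,\ m^{1/20},\ \frac{\beta^2\ln m}{20\epsilon^2}\right\}$$
*has Borda error greater than $\epsilon$.*

## 4 Small Errors

### 4.1 Subsets

For ordinary subsets, Lemma 3.2 quickly gives the sharp constant.

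**Theorem 4.1** (Proof in Appendix C). *Fix $\delta\in(0,1)$ and $\gamma\in(0,\delta/60]$, and let $\epsilon=m^{-\gamma}$. It is NP-hard to distinguish profiles with a perfect subset of size at most $\epsilon^{-\delta}$ from profiles in which every subset of size at most $(1-\delta)\ln(m)/(2\epsilon^2)$ has Borda error greater than $\epsilon$.*

*Proof sketch.* We use few cards, arranged so that balanced sets encode satisfying assignments. If there are none, a small subset cannot cancel exactly, and a large subset consists almost entirely of fillers. ∎

### 4.2 Weighted Subsets

The previous argument fails for weightings, which can balance a few cards fractionally. We now need systems in which every consistent fractional solution uses far more cards than there are blocks. We obtain them from lossless expanders.

**Definition 4.2.** Maps $h_1,\dots,h_D:\Sigma\to Y$ are *$(L,\eta)$-lossless* if $\mathbb E_j|h_j(S)|\ge(1-\eta)|S|$ for every $S\subseteq\Sigma$ with $|S|\le L$.

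The useful feature is that $D$, which will control the size of the perfect subset, can be much smaller than $L$.

**Theorem 4.3** (Proof in Appendix E). *For every $\delta\in(0,1)$ there is $\gamma>0$ such that the following holds with $\epsilon=m^{-\gamma}$. It is NP-hard to distinguish profiles with a perfect subset of size at most $\epsilon^{-\delta}$ from profiles in which every weighting of size at most $\epsilon^{-2+\delta}$ has Borda error greater than $\epsilon$.*

*Proof sketch.* We ask for vectors, one from each of several sets, that sum to zero. The sum is computed along a binary tree, and cards hold linear hashes of partial sums. A distribution with small support can be recovered from most of its hashes. We can therefore climb the tree and reconstruct a distribution of true partial sums at every node. The error grows by a constant factor per level, hence polynomially overall. ∎

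The smallest size is thus NP-hard to approximate within $\epsilon^{-2+2\delta}$, while the lottery approximates it within $O(\epsilon^{-2}\log m)$. The next theorem shows that the logarithm is also needed, even when $k$ does not grow with $m$.

**Theorem 4.4** (Proof in Appendix F). *Let $\epsilon=\epsilon(k)$ be a computable function with rational values in $(0,1/(8k^2)]$. It is W[1]-hard to distinguish profiles with a perfect subset of size $k$ from profiles in which every weighting of size at most $\ln(m)/(20k^4\epsilon^2)$ has Borda error greater than $\epsilon$.*

## 5 Fixed Errors

So far the error has been small compared with $1/k$. A practitioner is more likely to fix a tolerance such as $\epsilon=0.1$. A few wrong metrics are then harmless, so a reduction has to rule out approximate solutions as well.

A *2-CSP* with parameter $s$ has at most $s$ variables over an alphabet $\Sigma$ and at most $s$ constraints, each on two distinct variables. The *value* of an assignment is the fraction of constraints that it satisfies. We use the search form of PIH against randomized algorithms, which follows from the corresponding decision form.

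**Hypothesis 5.1** (PIH). There is $\gamma>0$ such that no FPT algorithm with parameter $s$ finds an assignment of value at least $1-\gamma$ in every satisfiable 2-CSP.

### 5.1 Lower Bound

**Theorem 5.2** (Proof in Appendix G). *Assume PIH. Fix $\epsilon\in(0,1)$, $0<\lambda<1/I(\epsilon)$ and a computable $f$. No FPT algorithm, given a profile with a perfect subset of size $k$, finds a weighting of size at most $\lambda\ln m+f(k)$ with Borda error at most $\epsilon$.*

*Proof sketch.* Half of the blocks hold satisfying pairs for single constraints. The other half hold short hashes of a whole assignment. Each test matches the two halves. If any constant fraction of a small weighting cancels in every test, we decode an assignment of constant value. Otherwise $\bar\Delta$ is close to one, and Lemma 3.2 loses almost nothing. Passing to tuples of cards lets us choose $p$ close to the minimizer in $I(\epsilon)$. ∎

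### 5.2 Algorithm

The assumption in Theorem 5.2 cannot be weakened.

**Theorem 5.3** (Proof in Appendix H). *Suppose PIH fails. For all $\epsilon\in(0,1)$ and $\lambda>0$, there is an FPT algorithm that, given a profile with a perfect subset of size $k$, finds a weighting of size at most $\lambda\ln m+k$ satisfying $\epsilon$-positional proportionality.*

*Proof sketch.* An approximate CSP solver finds $k$ metrics that are accurate on all but a tiny fraction of the sets $S_{ra}$, under any given distribution on those sets. We call it repeatedly, each time emphasizing the sets that were missed, and average the results. ∎

Let $\lambda^*(\epsilon)$ be the infimum of the $\lambda>0$ for which an FPT algorithm finds proportional weightings of size $\lambda\ln m+f(k)$, for some computable $f$. Together with Proposition 2.1, the two theorems give, for every $\epsilon\in(0,1)$,
$$\lambda^*(\epsilon)=\begin{cases}1/I(\epsilon)&\text{if PIH holds,}\\ 0&\text{otherwise.}\end{cases}$$

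## 6 Discussion

Our results concern worst-case profiles, and they do not suggest that integer programming is ineffective on present-day suites. They show that the existence of a good lite benchmark is not enough to explain why an algorithm finds one. Such an explanation has to use further structure in the data.

Several questions remain. For weightings, our NP-hardness result determines the exponent but not the leading constant. Theorem 5.3 uses weights, and we do not know whether it holds for ordinary subsets. We also do not treat negative weights, which arise when full-suite scores are predicted by regression.

## A Proof of Proposition 2.1

Let $K$ be the random subset, and fix $a\in A$ and $j\in[t]$. The sets $S_{ra}$ are nested. Among those of density less than $j/t-\epsilon$, if there are any, let $S$ be the largest, and let $p$ be its density.

Suppose some $S_{ra}$ contains exactly $j$ members of $K$ and is over-represented by more than $\epsilon$. Then $|K\cap S|\ge j>(p+\epsilon)t$. This is impossible if $p=0$. Otherwise it has probability at most $e^{-t\,\mathrm{KL}(p+\epsilon\|p)}\le e^{-tI(\epsilon)}$, by the bound for sampling without replacement (Hoeffding, 1963, Theorems 1 and 4).

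The same argument for the complements handles under-representation. A union bound over the $2mt$ events finishes the proof. ∎

## B Proofs of Lemmas 3.2 and 3.4

*Proof of Lemma 3.2.* Implicit constants depend only on $b,p,\theta_0,\kappa$.

**Construction.** Add $m-|X|$ fillers. Draw $M=\lfloor\kappa m\rfloor$ independent groups $G_1,\dots,G_M\subseteq N$ as follows. Choose a test uniformly. For each cell $c$, independently choose a uniform set $R_c$ of $pb$ sides. Include the cards in cell $c$ whose side lies in $R_c$. Then add a uniform set of fillers that brings the group's size to exactly $pm$.

We encode groups by swaps, as Procaccia et al. do, but we swap distant positions. Metric $i$ starts with the ranking $1,\dots,m$. For each $j\le M$ with $i\notin G_j$, it swaps alternatives $j$ and $m+1-j$.

Every $S_{ra}$ is empty, all of $N$, a group, or the complement of a group. A balanced set has exactly a $p$ fraction of its cards in every group, which proves (a). The error in the Borda score of alternative $j\le M$ is
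$$\frac{m+1-2j}{m-1}\,|w(G_j)-p|\ge(1-2\kappa)\,|w(G_j)-p|.\tag{1}$$

For (b), fix $w$ of size at most $t$. We will show that a random group $G$ satisfies
$$\Pr\left[w(G)\ge p+\theta\bar\Delta(w)\right]=\Omega(m^{-1+2\kappa}).\tag{2}$$
With probability at least $m^{-\kappa}$, the chosen test attains $\Delta(w|_X)$. Condition on such a test.

**Fillers.** Let $P$ be the ideal experiment in which each filler is treated as a card with a cell of its own, so that it joins $G$ independently with probability $p$. In the real experiment, condition on the sets $R_c$ and reveal the fillers in the support of $w$ one at a time. Each is in $G$ with conditional probability at least $p-(|X|+t)/m$, and outside $G$ with conditional probability at least $1-p-(|X|+t)/m$.

Since $p,1-p\ge1/b$, every pattern on the support has at least $(1-2bm^{\kappa-1})^t\ge1/2$ times its probability under $P$. It is therefore enough to work with $P$.

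**Change of measure.** At most $t$ cells carry weight, counting those of the fillers. Choose a heaviest side in each. Let $Q$ be the product distribution under which that side lies in $R_c$ with probability $p+\theta$, and $R_c$ is uniform given whether it does. Every other side then lies in $R_c$ with probability $p-\theta/(b-1)$. Hence
$$\mathbb E_Q\,w(G)=p+\theta\bar\Delta(w).$$

We use the fourth moment method to bound $Q(Z\ge0)$, where $Z=w(G)-\mathbb E_Q w(G)$. Write $Z=\sum_cZ_c$, with one independent centered term per cell. Every outcome of $R_c$ has probability at least $\alpha=2^{-b}\min\{p,1-p-\theta_0\}\le1/3$. Thus $Z_c^2\le\mathbb EZ_c^2/\alpha$ always, and expanding the fourth power gives $\mathbb EZ^4\le(\mathbb EZ^2)^2/\alpha$. By Hölder's inequality and then Cauchy–Schwarz,
$$\alpha\,\mathbb EZ^2\le(\mathbb E|Z|)^2=4(\mathbb E\max\{Z,0\})^2\le4\,\mathbb EZ^2\cdot Q(Z\ge0).$$
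So $Q(Z\ge0)\ge\alpha/4$. This also holds if $Z$ is identically zero.

Under $Q$, the log-likelihood ratio $\ln(Q/P)$ is a sum of at most $t$ independent terms. Each has mean $\mathrm{KL}(p+\theta\|p)\ge2\theta^2$ and absolute value $O(\theta)$. The sum therefore has mean at most $(1-4\kappa)\ln m$ and variance $O(\ln m)$. By Chebyshev's inequality, it exceeds $(1-3\kappa)\ln m$ with probability $o(1)$. Consequently
$$P(Z\ge0)\ge(\alpha/4-o(1))\,m^{-1+3\kappa},$$
which proves (2).

**All weightings.** By (2), the probability that all $M$ groups fail for $w$ is $\exp(-\Omega(m^{2\kappa}))$. There are $\exp(O(m^\kappa\ln m))$ weightings of size at most $t$ whose weights are multiples of $m^{-3}$. With probability $1-o(1)$, each of them has a successful group.

Every weighting of size at most $t$ is within $m^{-2}$ of one of these in $\ell_1$. Both $w(G)$ and $\bar\Delta(w)$ are 1-Lipschitz in $\ell_1$, the latter because it is a maximum of linear forms with coefficients in $[-1,1]$. Now (1) gives (b). ∎

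*Proof of Lemma 3.4.* Suppose a distribution $w$ on at most $L$ cards has $\Delta(w)<\beta$. The constant comparisons show that any two block weights differ by less than $\beta$. So every block has weight at least $1/k-\beta\ge1/(2k)$.

Consider a comparison with block weights $\alpha,\alpha'$ and normalized image distributions $P,P'$. Then
$$\alpha\|P-P'\|_1\le\|\alpha P-\alpha'P'\|_1+|\alpha-\alpha'|<2\beta.$$
Hence $\mathrm{TV}(P,P')<2k\beta=\tau$ for every comparison, contradicting soundness.

By homogeneity, every weighting of $N$ of size at most $L$ has $\bar\Delta(w)\ge\beta w(X)+w(F)\ge\beta$. Apply Lemma 3.2(b) with $\theta=2\epsilon/\beta$. Its condition holds because $\mathrm{KL}(\frac12+\theta\|\frac12)\le4\theta^2$. The Borda error is at least $1.8\epsilon-1/m>\epsilon$. ∎

## C Proof of Theorem 4.1

Given a 3SAT formula, create a block for each clause, whose cards are the satisfying assignments of that clause. Compare any two clauses on their shared variables. Add one or two blocks with a single card so that the number of blocks is even. A balanced set has equally many cards in all blocks, and hence exactly one in each. So a balanced set exists if and only if the formula is satisfiable.

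Let $n_0$ bound the numbers of cards and tests, and put $\kappa=\delta/20$. Choose a large even $m$, polynomial in $n_0$, with $n_0\le\epsilon^{-\kappa}$. Apply Lemma 3.2 with $p=1/2$ and $\theta_0=1/4$. A satisfying assignment gives a perfect subset of size at most $n_0\le\epsilon^{-\delta}$.

Suppose the formula is unsatisfiable. With unit weights, every nonempty set of cards has a positive integer imbalance. Hence every nonempty $K\subseteq N$ satisfies
$$\bar\Delta(K)\ge\max\{1/|K|,\ 1-n_0/|K|\}.$$
We apply Lemma 3.2(b) twice.

First take $t_1=\lceil n_0/\kappa\rceil$ and $\theta=1/(4\sqrt{t_1})$. Every subset of size at most $t_1$ has Borda error $\Omega(t_1^{-3/2})-1/m$. This exceeds $\epsilon$ because $t_1=O(\epsilon^{-\kappa})$.

Next take $t_2=\lfloor(1-\delta)\ln(m)/(2\epsilon^2)\rfloor$ and $\theta=\epsilon/(1-4\kappa)$. Since $\gamma\le\kappa/3$, we have $t_2\le m^\kappa$. Moreover,
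$$t_2\,\mathrm{KL}(\tfrac12+\theta\|\tfrac12)\le(1+o(1))\frac{1-20\kappa}{(1-4\kappa)^2}\ln m\le(1-4\kappa)\ln m.$$
A subset with $t_1<|K|\le t_2$ has $\bar\Delta(K)\ge1-\kappa$. Its Borda error is therefore at least $(1-3\kappa)\theta-1/m>\epsilon$. ∎

## D Lossless Hashing

Let $\mu$ be a nonzero measure on $\Sigma$. Its *decoder* $g_j:Y\to\Sigma$ maps $y$ to a heaviest element $x$ of the support with $h_j(x)=y$. If there is no such element, it maps $y$ to an arbitrary element of the support.

**Lemma D.1.** *If the maps are $(L,\eta)$-lossless and $\mu$ has support of size at most $L$, then $\mathbb E_j\,\mu\{x:g_j(h_j(x))\ne x\}\le\eta\,\mu(\Sigma)$.*

*Proof.* For $u\ge0$, let $S_u=\{x:\mu(x)>u\}$. Exactly $|h_j(S_u)|$ elements of $S_u$ are decoded correctly. On average over $j$, at most $\eta|S_u|$ are decoded incorrectly. Integrate over $u$. ∎

**Lemma D.2.** *Let $q=\lceil|\Sigma|^{1/s}\rceil\ge2^{6/\eta}$ and $D\ge4s/\eta$. Then $D$ independent uniform maps $\Sigma\to[q]$ are $(q^{1/3},\eta)$-lossless with probability at least $1-2/|\Sigma|$.*

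*Proof.* Fix a set of size $u\le q^{1/3}$ and reveal its $Du$ hash values in turn. Each repeats an earlier value of the same map with conditional probability at most $q^{-2/3}$. The probability of more than $\eta Du$ repeats is at most
$$2^{Du}q^{-2\eta Du/3}\le q^{-\eta Du/2}\le|\Sigma|^{-2u}.$$
Sum over the at most $|\Sigma|^u$ sets of each size $u\ge1$. ∎

**Theorem D.3** (Guruswami, Umans and Vadhan, 2009). *Let $E$ be an irreducible polynomial of degree $v$ over $\mathbb F_q$, and let $B,C$ be positive integers. For a polynomial $x$ of degree less than $v$ and $j\in\mathbb F_q$, put*
$$h_j(x)=\left((x^{B^i}\bmod E)(j)\right)_{i=0}^{C-1}\in\mathbb F_q^C.$$
*Every set $S$ of at most $B^C$ such polynomials satisfies $\sum_j|h_j(S)|\ge(q-(v-1)(B-1)C)|S|$.*

When $q$ and $B$ are powers of two, these maps are $\mathbb F_2$-linear, as observed by Cheraghchi (2010).

## E Proof of Theorem 4.3

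We start from the following problem: given nonempty sets $U_1,\dots,U_v\subseteq\mathbb F_2^v$, each of size at most seven, decide whether $0\in U_1+\dots+U_v$. To encode 3SAT, use one coordinate for each pair of clauses and each variable that they share. A satisfying assignment of a clause writes its values in that clause's coordinates, and zero elsewhere. Pad with zero coordinates and sets $\{0\}$ so that $v$ is a large power of two.

Fix an even integer $C\ge68/\delta$. Put $L=v^C$ and $\eta=1/(4v^3)$. View vectors in $\mathbb F_2^v$ as polynomials, and apply Theorem D.3 with $B=v$ and $q=v^6$. For $v\ge4C$, this gives $D=v^6$ linear, $(L,\eta)$-lossless maps $h_j:\mathbb F_2^v\to Y$, where $|Y|=v^{6C}$.

**The system.** Take a complete binary tree with leaves $1,\dots,v$. Leaf $a$ has one block, with cards $U_a$. An internal node $u$, with children $u'$ and $u''$, has a block $(u,i,j)$ for all $i,j\in[D]$. Its cards are the tuples $(y',y'',z',z'')\in Y^4$, subject to two restrictions. At the root we require $y'+y''=0$. When $i=j$ we require $(y',y'')=(z',z'')$.

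The *$(i,j)$-report* of a leaf is $(h_i(x),h_j(x))$, where $x$ is its card. The $(i,j)$-report of an internal node $u$ is $(y'+y'',z'+z'')$, read from block $(u,i,j)$. We make the following comparisons.

1. Compare $(y',z')$ in block $(u,i,j)$ with the $(i,j)$-report of $u'$. Likewise compare $(y'',z'')$ with the $(i,j)$-report of $u''$.
2. Compare $(z',z'')$ in block $(u,i,j)$ with $(y',y'')$ in block $(u,j,l)$. For $i=j=l$ this holds automatically and is omitted.

There are $k=(v-1)D^2+v\le v^{13}$ blocks, and the system has polynomial size. Suppose some vectors $x_a\in U_a$ sum to zero, and let $x_u$ be their sum over the leaves below $u$. By linearity, these vectors and the cards $(h_i(x_{u'}),h_i(x_{u''}),h_j(x_{u'}),h_j(x_{u''}))$ form a solution.

**Soundness.** Suppose instead that no choice sums to zero. We show that the system is $(L,\eta)$-sound. Assume that some block distributions use at most $L$ cards and pass every comparison with $\mathrm{TV}\le\eta$. Let $P_u^{ij}$ be the distribution of the $(i,j)$-report of $u$. Let $U_u$ be the sumset of the sets below $u$.

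*Claim.* For each node $u$ at height $H$, there is a distribution $\mu_u$ on at most $L$ elements of $U_u$ such that
$$\mathbb E_{i,j}\,\mathrm{TV}\left(P_u^{ij},\,(h_i,h_j)(\mu_u)\right)\le\rho_H:=4\eta(6^H-1).$$
Here $(h_i,h_j)(\mu_u)$ is the distribution of $(h_i(x),h_j(x))$ for $x\sim\mu_u$.

At a leaf, take the distribution of its block. Now let the children of $u$ have height $H$, and let $g_i'$ and $g_i''$ be the decoders of $\mu_{u'}$ and $\mu_{u''}$. Draw a card from block $(u,i,j)$ and set
$$x'=g_i'(y'),\qquad x''=g_i''(y'').$$
Let $Q^{ij}$ be the distribution of $(x',x'')$. It is supported on at most $L$ elements of $U_{u'}\times U_{u''}$.

Call the card *honest* if $y'=h_i(x')$, $z'=h_j(x')$ and $g_j'(z')=x'$, and the same three equations hold with double primes. Let $\alpha_{ij}$ be the probability that the card is not honest.

If $(y',z')$ were drawn from $(h_i,h_j)(\mu_{u'})$, the first three equations would fail with average probability at most $2\eta$, by Lemma D.1. By induction and comparison 1, its actual distribution is at average distance at most $\rho_H+\eta$ from that one. The same holds for $u''$, so
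$$\mathbb E_{i,j}\,\alpha_{ij}\le\alpha:=2(\rho_H+3\eta).$$

On an honest card, $(x',x'')=(g_j'(z'),g_j''(z''))$. Comparison 2 therefore gives
$$\mathrm{TV}(Q^{ij},Q^{jl})\le\alpha_{ij}+\eta\qquad\text{for all }i,j,l.$$
By averaging, choose $i_0,j_0$ with $\alpha_{i_0j_0}+\mathbb E_i\,\alpha_{j_0i}\le2\alpha$. Passing through $Q^{j_0i}$, we obtain
$$\mathbb E_{i,j}\,\mathrm{TV}(Q^{i_0j_0},Q^{ij})\le2\alpha+2\eta.$$

Let $\mu_u$ be the distribution of $x'+x''$ under $Q^{i_0j_0}$. By linearity, an honest card in block $(u,i,j)$ reports $(h_i(x'+x''),h_j(x'+x''))$. The average distance in the claim is thus at most $3\alpha+2\eta=6\rho_H+20\eta=\rho_{H+1}$. This proves the claim.

At the root, $\mu_u$ is supported on nonzero vectors. For $x\ne0$, losslessness applied to $\{0,x\}$ gives $\Pr_i[h_i(x)=0]\le2\eta$. But the first coordinate of the root's report is always zero. Hence
$$1-2\eta\le\rho_{\log_2v}\le4\eta(v^3-1)=1-4\eta,$$
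a contradiction.

**The profile.** Apply Lemma 3.4 with $\epsilon=v^{-C/2}$ and with $m$ a sufficiently large fixed power of $v$. Here $\beta=\eta/(2k)\ge v^{-17}$, so $\epsilon\le\beta/8$. In a yes-instance there is a perfect subset of size $k\le v^{13}\le\epsilon^{-\delta}$. In a no-instance, with probability $1-o(1)$, every weighting of size at most $v^{C-34}$ has Borda error greater than $\epsilon$. Finally, $v^{C-34}\ge\epsilon^{-2+\delta}$. ∎

## F Proof of Theorem 4.4

We first describe a comparison system that is also used in Appendix G.

Take a 2-CSP with parameter $s$ and variable set $V$, and let $\eta\in(0,1)$. Repeat all constraints equally often, so that their number $D$ is the least possible with $D\ge4s/\eta$. Index them by $e\in\mathbb Z_D$. Constraint $e$ has variables $u_e,v_e$ and a set $R_e\subseteq\Sigma^2$ of satisfying pairs, which we may assume is nonempty.

By adding symbols that satisfy no constraint, we may assume that $|\Sigma|$ exceeds any given computable function of $s$ and $\eta$. Draw maps $h_j:\Sigma\to[q]$ for $j\in\mathbb Z_D$ as in Lemma D.2, and put $L=q^{1/3}$. We condition on the maps being $(L,\eta)$-lossless.

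*Constraint block* $e$ has cards $R_e$. *Summary block* $j$ has cards $[q]^V$. For all $e$ and $j$, we compare these two blocks through the maps
$$(x,x')\mapsto(h_j(x),h_j(x')),\qquad z\mapsto(z_{u_e},z_{v_e}).$$
Since $q^s\le2^s|\Sigma|$, there are at most $D|\Sigma|^2+D2^s|\Sigma|$ cards. A satisfying assignment $x$ gives a solution, with the cards $(x_{u_e},x_{v_e})$ and $(h_j(x_v))_{v\in V}$.

**Lemma F.1.** *Let each block carry a distribution or the zero measure, using at most $L$ cards in total. Call these $\mu_e$ on the constraint blocks and $\nu_j$ on the summary blocks. Let $\mu_e^j$ and $\nu_j^e$ be their images in comparison $(e,j)$, and put*
$$o_{ej}=\sum_{y\in[q]^2}\min\{\mu_e^j(y),\nu_j^e(y)\}.$$
*One can compute in polynomial time an assignment of value at least $\mathbb E_{e,j}\,o_{ej}-2\eta$.*

*Proof.* For each variable $v$, add up the $v$-marginals of $\mu_e$ over the constraints containing $v$, and divide by $D$. Call the resulting measure $\bar\mu_v$. Each has support of size at most $L$, and their total mass is at most two. Let $g_{v,j}$ be the decoders of $\bar\mu_v$, chosen arbitrarily if $\bar\mu_v=0$.

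A card $z$ of summary block $j$ defines the assignment $v\mapsto g_{v,j}(z_v)$. Return the best of these assignments, and let $\mathrm{val}$ be its value. Define
$$W_{ej}=\{(y,y'):(g_{u_e,j}(y),g_{v_e,j}(y'))\in R_e\}.$$
Then $o_{ej}\le\nu_j^e(W_{ej})+\mu_e^j([q]^2\setminus W_{ej})$.

For each $j$, the first term averages over $e$ to at most $\mathrm{val}$. A constraint card contributes to the second term only if one of its two symbols is decoded incorrectly. By Lemma D.1, the second term averages to at most $\eta\sum_v\bar\mu_v(\Sigma)\le2\eta$. ∎

*Proof of Theorem 4.4.* Satisfiability of 2-CSPs is W[1]-hard with parameter $s$, since it includes Clique. Take $\eta=1/(4s)$, so that $k=2D\ge32s^2$.

If the instance is unsatisfiable, every assignment has value at most $1-1/s$. For any block distributions using at most $L$ cards, Lemma F.1 then gives a comparison with
$$\mathrm{TV}=1-o_{ej}\ge1/(2s)>2/k.$$
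So the system is $(L,2/k)$-sound.

Apply Lemma 3.4 with $\beta=k^{-2}$. Take the least even $m$ for which $m^{1/20}$ is at least $|\Sigma|$, the number of cards and the number of tests. For fixed $s$, we have $\ln m=O(\ln|\Sigma|)$, while $L$ and $m^{1/20}$ grow polynomially in $|\Sigma|$. After enough padding, $\epsilon\ge2/m$ and the minimum in Lemma 3.4 equals $\ln(m)/(20k^4\epsilon^2)$. ∎

## G Proof of Theorem 5.2

**Small values.** We first note the standard fact that, under PIH, no FPT algorithm finds assignments of value at least $\eta$ in satisfiable 2-CSPs, for any constant $\eta>0$. Rao (2011) proves that if a projection game has value at most $1-\gamma/2$, then its $r$-fold repetition has value $\exp(-\Omega(\gamma^2r))$, regardless of the alphabet. Apply this to the constraint-versus-variable game of a 2-CSP, with a constant $r$ that makes the bound smaller than $\eta$.

An assignment of value at least $\eta$ for the repeated game mentions a number of symbols bounded by a function of $s$. By Rao's theorem, the original instance restricted to those symbols has value at least $1-\gamma$. Exhaustive search then finds such an assignment in FPT time, contradicting PIH.

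**Parameters.** Suppose the algorithm in the theorem exists. Since $\lambda I(\epsilon)<1$, continuity gives a dyadic rational $p\in(0,1)$, a number $\theta\in(\epsilon,1-p)$ and $\kappa\in(0,1/10)$ with
$$\lambda\,\mathrm{KL}(p+\theta\|p)<1-4\kappa,\qquad(1-2\kappa)(1-\kappa)\theta>\epsilon.\tag{3}$$
Choose $b=2^\ell$ so that $pb$ is an integer. Set $\omega=\kappa/(\ell b^2)$ and $\eta=\omega^2/12$. These constants depend only on $\epsilon$ and $\lambda$. Given a satisfiable 2-CSP, we will find an assignment of value at least $\eta$.

**The system.** Build the cards $X$ of Appendix F with this $\eta$. Define one test for each $\pi\in\mathbb Z_D$, which pairs constraint block $e$ with summary block $e+\pi$ for every $e$. The cell of a card consists of $e$ and its image in comparison $(e,e+\pi)$. Constraint cards have side 1 and summary cards have side 2. A solution $K$ is balanced and has $2D$ cards.

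Now pass to the cards $X^\ell$. In test $\pi$, the cell of a tuple is its tuple of cells, and its side is its tuple of sides. This system has $b$ sides, and $K^\ell$ is a balanced set of size $k=(2D)^\ell$.

Apply Lemma 3.2 with $\theta_0=\theta$, taking the least multiple $m$ of $b$ with $m^\kappa\ge\max\{|X|^\ell,|\Sigma|\}$. The profile has a perfect subset of size $k$. So the algorithm returns a weighting $w$ of size at most $t=\lambda\ln m+f(k)$ and Borda error at most $\epsilon$.

After enough padding of $\Sigma$, we have $t\le\min\{L,m^\kappa\}$, and (3) gives $t\,\mathrm{KL}(p+\theta\|p)\le(1-4\kappa)\ln m$. Lemma 3.2(b) holds for all weightings at once. With probability $1-o(1)$, it and (3) therefore force $\bar\Delta(w)<1-\kappa$.

**Reduction to one coordinate.** Discard the fillers without renormalizing. For every test $\pi$,
$$\kappa<w(X^\ell)-\Delta_\pi(w)=\frac b{b-1}\sum_c\Big(w_\pi(c)-\max_dw_\pi(c,d)\Big)\le2\sum_{\{d,d'\}}\sum_c\min\{w_\pi(c,d),w_\pi(c,d')\},$$
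where the outer sum is over pairs of distinct sides.

Let $w^l$ be the marginal of $w$ on coordinate $l\in[\ell]$. It has mass at most one and uses at most $L$ cards. Define
$$O_\pi(w^l)=\sum_c\min\{w^l_\pi(c,1),w^l_\pi(c,2)\}.$$
If $d$ and $d'$ differ in coordinate $l$, their inner sum above is at most $O_\pi(w^l)$. This is because merging cells and adding weight can only increase a sum of minima. Thus $\kappa<b^2\sum_lO_\pi(w^l)$ for every $\pi$, and some $l$ has $\mathbb E_\pi O_\pi(w^l)\ge\omega$.

**Decoding.** Let $\alpha_e$ and $\beta_j$ be the weights that this $w^l$ gives to the constraint and summary blocks. Let $\mu_e$ and $\nu_j$ be its normalized restrictions, taken to be zero on blocks of weight zero. Every pair $(e,j)$ occurs in exactly one test, so
$$\omega\le\frac1D\sum_{e,j}\sum_y\min\{\alpha_e\mu_e^j(y),\,\beta_j\nu_j^e(y)\}.$$

Call a block *heavy* if its weight exceeds $2/(\omega D)$. There are at most $\omega D/2$ heavy blocks. The pairs containing any one block contribute at most $1/D$ to the right-hand side, since the opposite blocks have total weight at most one. Hence the pairs containing a heavy block contribute at most $\omega/2$. The remaining pairs contribute at most $(2/\omega)\,\mathbb E_{e,j}\,o_{ej}$.

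It follows that $\mathbb E_{e,j}\,o_{ej}\ge\omega^2/4=3\eta$. Lemma F.1 now gives an assignment of value at least $\eta$. The procedure takes FPT time and succeeds with constant probability, which repetition amplifies. This contradicts PIH. ∎

## H Proof of Theorem 5.3

Since PIH fails, some FPT algorithm finds assignments of value at least $1-\epsilon/4$ in satisfiable 2-CSPs. Say that a $k$-tuple of metrics *misses* a set $S=S_{ra}$ if the fraction of its entries in $S$ differs from $|S|/n$ by more than $\epsilon/2$. Let
$$\zeta=1\big/\big\lceil\exp\big((4k/\lambda+2)/\epsilon\big)\big\rceil.$$

**One round.** Given a distribution $\rho$ on the $m^2$ sets $S_{ra}$, we find a tuple whose missed sets have $\rho$-probability at most $\zeta$. Draw $J=\lceil8k^2/\zeta\rceil$ batches, each consisting of
$$R=\left\lceil\max\{4/\zeta,\ (\ln n)/k\}\right\rceil$$
independent samples from $\rho$.

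Create variables $x_1,\dots,x_k$ with values in $N$, and one variable per batch. A batch variable is a binary $k\times R$ matrix in which the column for each sampled set $S$ sums to $k|S|/n$. The constraint between $x_i$ and a batch says that row $i$ records which sets of the batch contain $x_i$. The perfect subset gives a satisfying assignment. The numbers of variables and constraints are bounded by a function of $k$, and each variable has at most $n\,2^{k(1+4/\zeta)}$ values. So we can find an assignment of value at least $1-\epsilon/4$ in FPT time.

At least half of the batches have at most $\epsilon k/2$ violated constraints. The tuple $(x_1,\dots,x_k)$ misses no set in such a batch.

Now fix any tuple whose missed sets have probability greater than $\zeta$. The probability that it misses no set in at least half of the batches is at most
$$2^Je^{-\zeta RJ/2}\le e^{-\zeta RJ/4}\le n^{-2k}.$$
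There are $n^k$ tuples, so with probability at least $1/2$ this happens for none of them. The round thus succeeds with constant probability. Success can be checked directly, so we repeat as needed.

**Reweighting.** Give each set $S_{ra}$ weight one, and run $T=\lceil\lambda\ln(m)/k\rceil$ rounds. In each round, take $\rho$ proportional to the current weights and find a tuple as above. Then multiply the weight of every missed set by $1/\zeta$.

The total weight at most doubles in each round. If a set is missed in $u$ rounds, then $\zeta^{-u}\le m^22^T$. Therefore
$$\frac uT\le\frac{2\ln(m)/T+1}{\ln(1/\zeta)}\le\frac{2k/\lambda+1}{\ln(1/\zeta)}\le\frac\epsilon2.$$

Return the average of the empirical distributions of the $T$ tuples. On each set, the rounds that miss it contribute error at most $\epsilon/2$, and the other rounds contribute at most $\epsilon/2$. The weighting therefore satisfies $\epsilon$-positional proportionality, and its size is at most $kT\le\lambda\ln m+k$. ∎
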